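# How Symmetric Can a Fair Allocation of Indivisible Goods Be?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partition of indivisible goods into $n$ bundles is symmetrically envy free up to one good (symEF1) if all $n!$ assignments of the bundles to $n$ agents are EF1. Such a partition may not exist. Earlier work restores existence by removing more goods from an envied bundle, and for additive valuations $\Theta(\sqrt n)$ goods are necessary and sufficient. We ask how much of the symmetry survives when fewer goods are removed.

For additive valuations and $1\le c\le\sqrt n$, we prove that the number of EF$c$ assignments that a single partition can be guaranteed to have lies between $\Omega(c^2/\log n)^n$ and $O(c^2\log^2n)^n$. Thus, for $0\le\alpha\le1/2$, removing $n^\alpha$ goods secures $(n!)^{2\alpha+o(1)}$ fair assignments and no more. The existence half holds for all monotone valuations. For EF1, we give binary instances in which, for every partition, a uniformly random assignment satisfies only $O(\log^2n)$ agents in expectation. Conversely, every additive instance with $n$ large has a partition in which almost every agent is EF1-satisfied with at least $(\log n)^{1-o(1)}$ bundles. Finally, satisfying any fixed fraction of the agents under a random assignment can require $\Omega(\sqrt n)$ goods, the same order as full symmetry.

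## 1 Introduction & Preliminaries

Suppose a food bank seals $n$ parcels for $n$ households whose preferences it knows, but it cannot control which parcel reaches which household. Johnston and Kazachkov [JK24] proposed a standard for such situations. A partition is *symEF1* if every assignment of its bundles is envy free up to one good. They showed that two agents with additive valuations always have such a partition, and that three agents may not.

When the standard cannot be met, the parcels must still be packed, and one would like to come close. Perhaps most assignments can be made fair. Failing that, perhaps most households will be satisfied with whichever parcel arrives. Our central question is how much of this partial symmetry can always be guaranteed.

Only the two extremes were known. Some partition has *one* assignment that is fair up to one good [LMMS04], and some partition has *all* assignments fair up to $O(\sqrt n)$ goods [MS22]. We determine the trade-off between them up to logarithmic factors per agent: removing $c$ goods gives each agent about $c^2$ options.

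### 1.1 Contributions

Section 1.2 defines two measures of symmetry. Section 2 explains why known counterexamples say little about them.

Section 3 contains the negative results. For some binary instances, every partition leaves the average agent with only $O(c^2\log^2n)$ bundles that are acceptable up to $c$ goods (Theorem 4). Making any fixed fraction of the agent–bundle pairs acceptable can require $c=\Omega(\sqrt n)$ (Theorem 5). The latter bound is tight, and it was previously known when *all* pairs must be acceptable [MM26].

Section 4 proves the corresponding existence result. For monotone valuations and every $t\le n$, some partition has $\Omega(t)^n$ assignments that are envy free up to $O(\min\{t,\sqrt{t\log n}\})$ goods (Theorem 8). When $n$ is prime, $t$ of these assignments can be chosen so that no agent receives the same bundle twice. Corollary 9 states the resulting trade-off.

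That argument gives nothing for a single good, so Section 5 treats EF1 by a different method. For additive valuations and large $n$, some partition gives all but $n/\ln n$ agents $\Omega(\log n/(\log\log n)^3)$ acceptable bundles each (Theorem 12). The answer for EF1 under a random assignment is therefore polylogarithmic in $n$. We place its exponent between $1$ and $2$ but do not determine it. Section 6 states conjectures.

### 1.2 Notation

There are $n\ge2$ agents and $m\ge1$ goods. Agent $i$ has a monotone valuation $v_i$ with $v_i(\emptyset)=0$. Valuations are additive except in Section 4. A *partition* $\mathcal A=(A_1,\dots,A_n)$ places each good in exactly one of $n$ labeled, possibly empty, bundles. An *assignment* is a bijection from agents to bundles.

Agent $i$ *accepts* $A_j$ *up to $c$ goods* if, for every $\ell$, some $D\subseteq A_\ell$ with $|D|\le c$ satisfies $v_i(A_j)\ge v_i(A_\ell\setminus D)$. An assignment is EF$c$ if every agent accepts her own bundle up to $c$ goods.

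**Definition 1.** Let $N_c(\mathcal A)$ be the number of EF$c$ assignments of $\mathcal A$. Let $s_c(\mathcal A)$ be the average number of bundles that an agent accepts up to $c$ goods. Let $N_c(n)$ and $s_c(n)$ be the minima, over additive instances with $n$ agents and any number of goods, of $\max_{\mathcal A}N_c(\mathcal A)$ and $\max_{\mathcal A}s_c(\mathcal A)$.

Equivalently, $s_c(\mathcal A)$ is the expected number of satisfied agents under a uniformly random assignment. A partition is symEF1 exactly when $N_1(\mathcal A)=n!$, or equivalently $s_1(\mathcal A)=n$. The number of EF$c$ assignments is at most the product of the agents' numbers of accepted bundles. By the AM–GM inequality,
$$N_c(\mathcal A)\le s_c(\mathcal A)^n.\tag{1}$$

### 1.3 Related Literature

Full symmetry up to $c$ goods is also called consensus $1/n$-division up to $c$ goods. Manurangsi and Suksompong [MS22] proved that $c=O(\sqrt n)$ suffices for $n$ additive agents and any number of bundles. Caragiannis, Larsen and Shyam [CLS25] used a probabilistic construction to match this up to a logarithmic factor. Manurangsi and Meka [MM26] closed the gap using many copies of each good. Section 3 uses both ideas, but must control all agent–bundle pairs, whereas those papers need only one unacceptable pair.

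Several papers relax or count fairness in other ways. Suksompong [Suk20] counts EF1 allocations for two agents over all partitions, while we fix one partition. Segal-Halevi and Suksompong [SS19] satisfy a fraction of each of several fixed groups. Dupré la Tour [Dup26] shows that $\Omega(\sqrt n)$ goods may be needed when each bundle must satisfy a prescribed pair of agents. In our setting, the agents who accept a bundle are not prescribed. Gupta et al. [GJSZ26] study value guarantees when agents pick bundles in sequence and the goods can be rebundled between arrivals.

Section 4 adapts tools from topological fair division. Soberón and Yu [SY23] find convex partitions that are envy free for several sets of players at once. Jojić, Panina and Živaljević [JPZ21] bound the number of intervals per share in necklace splitting; we do so by the constraint method of Blagojević, Frick and Ziegler [BFZ14]. Randomly rounding a topological division was used for nonadditive discrepancy by Dupré la Tour and Fujii [DF25] and by Hollender et al. [HMMS25].

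## 2 Special Cases: Known Counterexamples Retain Much Symmetry

We first revisit two families of instances without a symEF1 partition.

**Example 2.** In the counterexample of [JK24], there are $n\ge3$ agents and $n+1$ goods. Agent $i$ values good $i$ at $0$ and all other goods at $1$. Put goods $n$ and $n+1$ together and leave the rest as singletons. Each agent $i<n$ rejects only $\{i\}$, and agent $n$ rejects nothing. Every derangement is therefore EF1, so $N_1(\mathcal A)\ge n!/3$.

**Example 3.** In the construction of [MM26], every good comes in $\lfloor n/2\rfloor$ copies. Form $\lfloor n/2\rfloor$ identical bundles and leave the others empty. Then $s_1(\mathcal A)\ge\lfloor n/2\rfloor$, although full symmetry requires $\Omega(\sqrt n)$ goods.

These examples suggest that a constant fraction of the agents might always be satisfied. We next show that this is far from true.

## 3 Much Symmetry Is Not Guaranteed

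### 3.1 Random Binary Valuations

**Theorem 4.** *For all integers $n\ge2$ and $c\ge1$, there is an instance with binary additive valuations in which every partition satisfies $s_c(\mathcal A)=O(c^2\log^2n)$.*

*Proof.* Let $b=\lceil128c^2\ln n\rceil$ and $m=8bn$. Draw all values independently and uniformly from $\{0,1\}$. With probability at least $1-ne^{-m/8}$, every agent has total value at least $m/4$. In that event, in any partition, each agent values some bundle at $2b$ or more. She can then accept only *large* bundles, meaning those with at least $b$ goods.

Fix a partition and an agent. Her values $X_j$ for the large bundles are independent binomial variables with parameters $a_j=|A_j|$ and $1/2$. Let $Y$ be their maximum, and define
$$O=\Big\{j:X_j>\frac{a_j}2+\frac{a_j}{16c}\Big\},\qquad T=\{j\notin O:X_j\ge Y-c\}.$$
Every large bundle she accepts lies in $O\cup T$. By Hoeffding's inequality, $\Pr(j\in O)\le e^{-a_j/(128c^2)}\le1/n$. Hence $\mathbb E(5/4)^{|O|}\le2$.

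To bound $|T|$, take an outcome $(X_j)$, choose any subset of $T$, and raise each chosen coordinate by $c+1$. Since $c+1\le a_j/(16c)$, a raised coordinate is at most $a_j/2+a_j/(8c)$. Each unit step from $x$ to $x+1$ therefore multiplies the probability of the outcome by
$$\frac{a_j-x}{x+1}\ge1-\frac1{2c}.$$
Each raised coordinate takes at most $2c$ steps, so it multiplies the probability by at least $1/4$. Summed over all subsets, the new outcomes have at least $(5/4)^{|T|}$ times the probability of the original.

The original outcome and the subset can be recovered from the new outcome and $Y$, because the raised coordinates are exactly those above $Y$. There are at most $m+1$ values of $Y$, so $\mathbb E(5/4)^{|T|}\le m+1$.

Write $Z_i=|O|+|T|$ for agent $i$. Cauchy–Schwarz gives $\mathbb E(5/4)^{Z_i/2}\le\sqrt{2(m+1)}\le m$. The agents are independent and $m^n\le n^m$, so
$$\Pr\Big(\sum_iZ_i\ge27m\ln n\Big)\le m^nn^{-3m}\le n^{-2m}.$$
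There are $n^m$ partitions, and $n^{-m}+ne^{-m/8}<1$. Thus some instance has $s_c(\mathcal A)\le27(m/n)\ln n=216\,b\ln n$ for every partition. ∎

### 3.2 A Fixed Fraction Costs as Much as Full Symmetry

When $c$ is close to $\sqrt n$, a different instance removes the logarithms.

**Theorem 5.** *For every $\varepsilon\in(0,1)$ there is $a>0$ with the following property. Whenever $1\le c\le a\sqrt n$, some additive instance has $s_c(\mathcal A)\le\varepsilon n$ for every partition.*

*Proof.* Let $\gamma=\varepsilon^2/100$. Taking $a$ small forces $n$ to be large. We use two standard facts.

- By the Vapnik–Chervonenkis theorem [VC71], there is $b=b(\gamma)>0$ such that, for $d=\lfloor bn\rfloor$, some points $w_1,\dots,w_n\in[0,1]^d$ approximate all halfspaces. That is, the fraction of the points in any open or closed halfspace is within $\gamma$ of its volume in the cube.
- Every hyperplane section of the unit cube has volume at most $\sqrt2$ [Bal86].

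A slab is a difference of two nested halfspaces. Hence a slab of width $4\gamma$ contains at most $(4\sqrt2+2)\gamma n\le8\gamma n$ of the points.

Create $d$ types of goods, with $q=\lfloor\gamma n\rfloor$ copies of each. Agent $i$ values the types according to $w_i$. A partition consists of vectors $x_1,\dots,x_n\in\mathbb Z_{\ge0}^d$ with sum $q\mathbf1$. Call bundle $j$ *light* if $\|x_j\|_2\le c/\gamma$, and *heavy* otherwise.

A light bundle has at most $c^2/\gamma^2$ goods. By Chebyshev's inequality and the halfspace approximation, all but $2\gamma n$ agents have $\langle w_i,\mathbf1\rangle\ge d/4$. Each of these agents values some bundle at $qd/(4n)$ or more, which exceeds $c^2/\gamma^2+c$ when $a$ is small. Light bundles thus account for at most $2\gamma n^2$ accepted pairs.

Now fix a heavy bundle $j$. Since $x_j$ is integral,
$$\sum_\ell\langle x_j,x_\ell\rangle=q\|x_j\|_1\le q\|x_j\|_2^2.$$
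So at most $2q$ indices $\ell$ have $\langle x_j,x_\ell\rangle\ge\|x_j\|_2^2/2$. Every other $\ell$ satisfies $\|x_j-x_\ell\|_2\ge\|x_j\|_2/2\ge c/(2\gamma)$. An agent who accepts both $j$ and such an $\ell$ has $|\langle w_i,x_j-x_\ell\rangle|\le c$, so her point lies in a slab of width at most $4\gamma$.

If agent $i$ accepts $k_i$ heavy bundles, then counting ordered pairs of bundles gives
$$\sum_ik_i^2\le n\,(2q\cdot n+n\cdot8\gamma n)\le10\gamma n^3.$$
By Cauchy–Schwarz, $s_c(\mathcal A)\le(2\gamma+\sqrt{10\gamma})\,n\le\varepsilon n$. ∎

## 4 Existence of Partitions with Many Fair Assignments

In this section, valuations are only assumed to be monotone.

We split the agents into about $t$ groups and ask that the demand of each *group* be spread evenly over the bundles. A group of $n/t$ agents then places demand about $1/t$ on each bundle, so its members must each have about $t$ favorite bundles. This imposes only $O(t)$ equations per bundle, whereas full symmetry imposes about $n$. We solve the equations while cutting $O(t)$ goods per bundle, and then round.

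### 4.1 A Topological Lemma

We apply a Borsuk–Ulam argument to a prime number of bundles and a Sperner-type argument to the rest. The next lemma combines the two by a standard fixed-point congruence.

For a prime $p$, let $\mathbb Z_p$ act on $W=\{w\in\mathbb R^p:\sum_jw_j=0\}$ by cyclic shifts. Let $X_d$ be the join of $d$ copies of $\mathbb Z_p$. A point of $X_d$ divides an interval into $d$ consecutive pieces and labels each piece of positive length by an element of $\mathbb Z_p$. The group acts by shifting labels. Let $\Delta$ be the simplex of probability vectors $(y_0,\dots,y_q)$, where $q\ge0$, with the trivial action.

**Lemma 6.** *Let $r\ge1$ and $d=(r+1)(p-1)$. Let $F:X_d\times\Delta\to W^r$ be continuous and equivariant. Let $G:X_d\times\Delta\to\Delta$ be continuous and invariant, with $G_k(x,y)=0$ whenever $y_k=0$. Then, for every $y^*\in\Delta$ with positive coordinates, some $(x,y)$ satisfies $F(x,y)=0$ and $G(x,y)=y^*$.*

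*Proof.* Suppose not. The unit sphere of $W^{r+1}$ has dimension $d-1$ and a free action, and $X_d$ is $(d-2)$-connected. Hence the sphere maps equivariantly into $X_d$ [Mat03, Chapter 6]. After composing with this map, we may let $x$ range over the sphere.

Let $B$ be the unit ball of $W^{r+1}$. Regard $B\times\Delta$ as a convex body with origin $(0,y^*)$. For $\rho\in[0,1]$, define
$$\Phi(\rho x,y)=\big((\rho F(x,y),0),\ \rho G(x,y)+(1-\rho)y\big).$$
On the boundary $\Sigma$ of the body, $\Phi$ avoids the origin. For $\rho=1$ this is our supposition. If $y_k=0$, then the $k$th coordinate of the second component is $0\ne y_k^*$.

Radial projection therefore gives an equivariant map $\psi:\Sigma\to\Sigma$. Its last $W$-coordinate vanishes, so it is not surjective. It is thus null-homotopic and has Lefschetz number $1$.

On the fixed set $\{0\}\times\partial\Delta$, the map $\psi$ is the identity. Take an equivariant cellular approximation of $\psi$. The cells outside the fixed set form free orbits, and each orbit contributes a multiple of $p$ to the traces. The Lefschetz number is therefore congruent modulo $p$ to $\chi(\partial\Delta)\in\{0,2\}$. This is a contradiction. ∎

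### 4.2 Spreading Demand over Fractional Bundles

A *fractional partition* is a list of vectors $\xi_1,\dots,\xi_n\in[0,1]^m$ with sum $\mathbf1$.

**Lemma 7.** *Let $p\le n$ be prime and $t\in[n]$. Let $V_1,\dots,V_n:[0,1]^m\to\mathbb R_{\ge0}$ be continuous, with $V_i(0)=0$. There are a fractional partition and a doubly stochastic matrix $P$ such that:*

1. *each $\xi_j$ has at most $8t$ nonintegral coordinates;*
2. *$P_{ij}>0$ only if $V_i(\xi_j)=\max_\ell V_i(\xi_\ell)$;*
3. *$P_{ij}\le n/(tp)$ for all $i$ and all $j\le p$.*

*Proof.* Split the agents into $2t$ groups, possibly empty, of size at most $\lceil n/(2t)\rceil\le n/t$. Put $q=n-p$, $r=2t+1$ and $d=(2t+2)(p-1)$.

Lay out the goods as the unit intervals of $[0,m]$. Given $(x,y)\in X_d\times\Delta$, cut this line into segments of lengths $my_0,\dots,my_q$. Divide segment $0$ among bundles $1,\dots,p$ according to $x$. The other segments are bundles $p+1,\dots,n$. The resulting fractional partition is continuous in $(x,y)$. For $\lambda>0$, define
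$$P_{ij}=\frac{\|\xi_j\|_1\,e^{\lambda V_i(\xi_j)}}{\sum_\ell\|\xi_\ell\|_1\,e^{\lambda V_i(\xi_\ell)}}.$$

Let $F$ consist of the orthogonal projections onto $W$ of the following $2t+1$ vectors, indexed by $j\le p$:

- for each group, the sum of $P_{ij}$ over its members $i$;
- the total length $\sigma_j(x)$ of the pieces of $x$ labeled $j$, excluding the $2t+2$ longest of them.

Let $nG_0$ be the sum of the first $p$ columns of $P$. For $k\ge1$, let $nG_k$ be the sum of column $p+k$. Empty bundles receive no demand, so Lemma 6 applies with $y^*=(p,1,\dots,1)/n$.

At the resulting point, each group places equal demand on the first $p$ bundles. Its total demand is at most $n/t$, which gives property 3. The first $p$ column sums are equal and add up to $p$, and the others equal $1$. So $P$ is doubly stochastic.

Some label occurs at most $2t+2$ times, so one $\sigma_j$ is zero. The $\sigma_j$ are equal, so all are zero. Each bundle is thus a union of at most $2t+2$ intervals and cuts at most $4t+4\le8t$ goods.

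Finally, let $\lambda\to\infty$ along a sequence on which $(x,y,P)$ converges. The conclusions above persist. If $V_i(\xi_\ell)>V_i(\xi_j)$ in the limit, then $\xi_\ell\ne0$, so $P_{ij}/P_{i\ell}\to0$. This gives property 2. ∎

### 4.3 Rounding and Counting

Rounding can take a valuable good out of an agent's own bundle, and EF$c$ makes no allowance for that loss. We therefore let agents evaluate fractional bundles pessimistically, by a low quantile.

**Theorem 8.** *There is an absolute constant $C$ such that the following holds. Consider $n\ge2$ agents with monotone valuations, let $t\in[n]$, and let $c\ge\min\{8t,\,6\sqrt{t\ln(2n)}\}$. Some partition $\mathcal A$ has all of these properties:*

1. *$N_c(\mathcal A)\ge(t/C)^n$;*
2. *all but $O(n^{0.525})$ agents accept at least $t/4$ bundles up to $c$ goods;*
3. *if $n$ is prime, there are $t$ EF$c$ assignments, no two of which give any agent the same bundle.*

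*Proof.* Let $p$ be the largest prime not exceeding $n$. Then $p>n/2$, and $n-p=O(n^{0.525})$ by [BHP01]. Put $\delta=1/(4n^2)$.

For $\xi\in[0,1]^m$, let $R_\xi$ contain each good $g$ independently with probability $\xi_g$. Let $Q_{i,\xi}$ be the quantile function of $v_i(R_\xi)$, and set
$$V_i(\xi)=\frac1\delta\int_\delta^{2\delta}Q_{i,\xi}(\alpha)\,d\alpha.$$
This is continuous, because $v_i(R_\xi)$ takes values in a fixed finite set with probabilities continuous in $\xi$. Since $Q_{i,\xi}(\delta)\le V_i(\xi)\le Q_{i,\xi}(2\delta)$,
$$\Pr\big(v_i(R_\xi)<V_i(\xi)\big)\le2\delta,\qquad\Pr\big(v_i(R_\xi)\le V_i(\xi)\big)\ge\delta.\tag2$$

Apply Lemma 7. Place the goods independently, putting $g$ in $A_j$ with probability $(\xi_j)_g$. Let $h_{ij}$ be the least number of goods whose removal brings $i$'s value for $A_j$ down to at most $V_i(\xi_j)$.

This number depends on at most $8t$ independent bits. By monotonicity, each bit changes it by at most one. McDiarmid's inequality [McD89] bounds the probability of a deviation of $a$ from the mean, in either given direction, by $e^{-a^2/(4t)}$. By (2), $\Pr(h_{ij}=0)\ge\delta$, so $\mathbb Eh_{ij}\le2\sqrt{t\ln(1/\delta)}$. Hence, with probability at least $1-\delta$,
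$$h_{ij}\le4\sqrt{t\ln(1/\delta)}\le6\sqrt{t\ln(2n)}.$$
Also $h_{ij}\le8t$ always, since some setting of the bits gives $h_{ij}=0$.

As $3\delta n^2<1$, some outcome has $v_i(A_j)\ge V_i(\xi_j)$ and $h_{ij}\le c$ for all $i$ and $j$. In this partition, agent $i$ accepts $A_j$ whenever $P_{ij}>0$.

The permanent of a doubly stochastic matrix is at least $n!/n^n\ge e^{-n}$ [Ego81, Fal81]. Each permutation contributes at most $(n/(tp))^p$ to the permanent of $P$. Therefore
$$N_c(\mathcal A)\ge e^{-n}(tp/n)^p\ge t^n(2e)^{-n}n^{-(n-p)}\ge(t/C)^n.$$

At most $2(n-p)$ agents place more than half of their demand on the last $n-p$ bundles. Every other agent accepts at least $tp/(2n)\ge t/4$ bundles.

If $n=p$, then $tP$ has entries in $[0,1]$, and all its row and column sums equal $t$. By integrality of flows, its support contains a $t$-regular spanning subgraph. This bipartite graph splits into $t$ perfect matchings. ∎

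**Corollary 9.** *For additive valuations and integers $1\le c\le\sqrt n$,*
$$\Omega\Big(\frac{c^2}{\log n}\Big)\le N_c(n)^{1/n}\le s_c(n)\le O(c^2\log^2n).$$
*In particular, if $c=\lfloor n^\alpha\rfloor$ for a fixed $\alpha\in[0,1/2]$, then $N_c(n)=(n!)^{2\alpha+o(1)}$.*

*Proof.* The last two inequalities follow from (1) and Theorem 4. For the first, apply Theorem 8 with $t=\lfloor c^2/(36\ln(2n))\rfloor$. If this is zero, use the existence of one EF1 allocation. ∎

## 5 Existence of Many Acceptable Bundles Under EF1

We return to additive valuations and allow only one good to be removed. Throughout this section, $n$ is sufficiently large and
$$t=\Big\lfloor\frac{\ln n}{10^6(\ln\ln n)^3}\Big\rfloor.$$

Let $u_i(B)$ be agent $i$'s value for $B$ after her favorite good in $B$ is removed, with $u_i(\emptyset)=0$. This function is monotone in $B$. For a family $\mathcal B$ of disjoint bundles, define
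$$U_i(\mathcal B)=\max_{B\in\mathcal B}u_i(B),\qquad T_i(\mathcal B)=\text{the $t$th largest of the values }v_i(B),\ B\in\mathcal B.$$
Lists are padded with zeros when necessary. Call agent $i$ *content* with $\mathcal B$ if $U_i(\mathcal B)\le T_i(\mathcal B)$.

An agent who is content with a partition accepts at least $t$ of its bundles up to one good. Adding bundles never lowers $T_i$, so we can build the partition in stages.

### 5.1 Reducing the Number of Goods

The first stage packs all but a nearly linear number of goods into very few bundles. We defer its proof to Appendix A.

**Lemma 10.** *There are a set $M$ of at most $n\ln^4n$ goods and a division $\mathcal G$ of the other goods into at most $3t$ bundles with the following property. Any agent who is content with a division $\mathcal F$ of $M$ is also content with $\mathcal F\cup\mathcal G$.*

### 5.2 Packing Half of the Remaining Goods

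We draw a random family of bundles, rewarding it for each good it packs. Each agent charges for the $t$ bundles she rates highest. One bundle far above the rest is then expensive, but $4t$ such bundles incur the charge only $t$ times. This makes an isolated favorite unlikely.

There is an exception when many candidates for that favorite share a good, since they cannot appear together. We handle that case by deleting the shared good.

**Lemma 11.** *Consider $m$ goods, where $n/2\le m\le n\ln^4n$. Put $K=\lfloor n/(40\ln\ln n)\rfloor$ and $S=\lceil4m/K\rceil$. Let $f_i$ be agent $i$'s $(tS)$th largest value for one of these goods. There is a family $\mathcal B$ of at most $2K$ disjoint bundles, each of size at most $S$, that covers at least $m/2$ goods and satisfies*
$$U_i(\mathcal B)\le\max\{T_i(\mathcal B),f_i\}\tag3$$
*for all but $n/\ln^2n$ agents.*

*Proof.* Fix a set of $tS$ most valuable goods for each agent. A nonempty bundle is *legal* if it has at most $S$ goods and contains at most one good from each of these sets. A legal bundle has $u_i(B)\le Sf_i$. Define its *level* for agent $i$ by
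$$y_i(B)=\max\big\{0,\ 1+\log_{1+1/S}(u_i(B)/f_i)\big\},$$
with $y_i(B)=0$ if $u_i(B)=0$. All levels are at most $R=3S\ln S$.

Put $L=8\ln\ln n$. For a family $\mathcal B$ of disjoint legal bundles, let $\varphi_i(\mathcal B)$ be $L$ times the sum of its $t$ largest levels for agent $i$. This charge does not increase when a good is deleted. It is also submodular: adding several bundles raises it by at most the sum of their separate increases.

Write $\|\mathcal B\|$ for the number of goods covered. Draw $\mathcal B$ with probability $\pi(\mathcal B)$ proportional to the weight
$$\gamma^{|\mathcal B|}\,z^{\|\mathcal B\|}\exp\Big(-\sum_i\varphi_i(\mathcal B)\Big),\qquad\text{where } z=n^{-1/2},\quad\gamma=n^{-m/(10K)}.$$

**Step 1: the family has few bundles and covers many goods.** We have $S\le250(m/n)\ln\ln n$ and $\ln S\le5\ln\ln n$. Hence every family satisfies
$$\sum_i\varphi_i(\mathcal B)\le nLtR\le30000\,tm(\ln\ln n)^3\le\frac{m\ln n}{20}.$$

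Say that two goods *conflict* if both are among some agent's top $tS$. At most $4n(tS)^2/K=o(m)$ goods conflict with more than $K/4$ others. Omit these goods, and place the rest one at a time into $K$ labeled slots.

At each step, at most $K/4$ slots are blocked by conflicts, and at most $m/S\le K/4$ are full. This produces at least $(K/2)^{m-o(m)}/K!=n^{m-o(m)}$ families of legal bundles. The total weight of all families is therefore at least
$$n^{m-o(m)}\,\gamma^Kz^m\,n^{-m/20}=n^{0.35m-o(m)}.$$

There are at most $2^mk^j$ families with $k$ bundles and $j$ goods. Since $k\le m=n^{1+o(1)}$, their total weight is at most $n^{j/2-km/(10K)+o(m)}$. This is at most $n^{0.3m+o(m)}$ if $j<m/2$ or $k>2K$. So, with probability $1-o(1)$, the family has at most $2K$ bundles and covers at least $m/2$ goods.

**Step 2: a violation of (3) carries a large charge.** Fix an agent $i$. For a family $\mathcal C$, call a legal bundle $B$ a *candidate* if it is disjoint from the members of $\mathcal C$ and
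$$u_i(B)>\max\{T_i(\mathcal C),f_i\}.$$
Every family that violates (3) has the form $\mathcal C\cup\{B\}$ for a candidate $B$.

Let $y^*$ be the $t$th largest level in $\mathcal C$. A candidate has $y_i(B)>1$. All but at most $t-1$ members $B'$ of $\mathcal C$ have $v_i(B')<u_i(B)$, and for these,
$$u_i(B')\le(1-1/S)\,v_i(B')<\frac{u_i(B)}{1+1/S}.$$
It follows that $y_i(B)\ge y^*+1$.

For an integer $1\le h\le R$, let $\mathcal V_h(\mathcal C)$ be the set of candidates with $\lfloor y_i(B)-y^*\rfloor=h$. Adding one of them raises $\varphi_i$ by an amount between $Lh$ and $L(h+1)$. Leaving out agent $i$'s charge, define
$$a(B\mid\mathcal C)=\gamma z^{|B|}\exp\Big(-\sum_{i'\ne i}\big[\varphi_{i'}(\mathcal C\cup\{B\})-\varphi_{i'}(\mathcal C)\big]\Big),\qquad a_h(\mathcal C)=\sum_{B\in\mathcal V_h(\mathcal C)}a(B\mid\mathcal C).$$
Then
$$\Pr\big(\text{(3) fails for }i\big)\le\sum_h\sum_{\mathcal C}\pi(\mathcal C)\,a_h(\mathcal C)\,e^{-Lh}.\tag4$$

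Fix $h$, and ignore families with $a_h(\mathcal C)=0$. Put $\delta=1/(16t^2S)$. Call $\mathcal C$ *pinned* if the members of $\mathcal V_h(\mathcal C)$ containing some single good carry at least a $\delta$ fraction of $a_h(\mathcal C)$. In that case, fix one such good $g(\mathcal C)$.

We will twice use the following observation. Say that a member of a family *ranks in the top $k$* if fewer than $k$ other members are worth at least as much to $i$. At most $k$ members rank in the top $k$.

**Step 3: pinned families.** Their contribution to the $h$th term of (4) is at most
$$\frac{e^L}\delta\sum_{\mathcal C\text{ pinned}}\ \sum_{B\in\mathcal V_h(\mathcal C):\,g(\mathcal C)\in B}\pi(\mathcal C\cup\{B\}).$$
Replace $B$ by $B^-=B\setminus\{g(\mathcal C)\}$. This bundle is nonempty because $u_i(B)>0$, so it is legal. No charge increases, so
$$\pi(\mathcal C\cup\{B\})\le z\,\pi(\mathcal C\cup\{B^-\}).$$

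Moreover, $v_i(B^-)\ge u_i(B)>T_i(\mathcal C)$, so $B^-$ ranks in the top $t$ of the new family. The new family and the choice of $B^-$ determine $\mathcal C$, then $g(\mathcal C)$, and then $B$. Each family thus arises at most $t$ times, and the contribution is at most $te^Lz/\delta$.

**Step 4: unpinned families.** Draw $B_1,\dots,B_{4t}$ independently from $\mathcal V_h(\mathcal C)$, with probabilities proportional to $a(\cdot\mid\mathcal C)$. Two draws intersect with probability at most $S\delta$. All of them are therefore disjoint with probability at least $1/2$.

Adding disjoint $B_1,\dots,B_{4t}$ raises $\varphi_i$ by at most $Lt(h+1)$. Indeed, at most $t$ of their levels enter the sum, and each replaces a level of at least $y^*$. Submodularity of the other agents' charges gives
$$\pi(\mathcal C\cup\{B_1,\dots,B_{4t}\})\ge\pi(\mathcal C)\,e^{-Lt(h+1)}\prod_{k=1}^{4t}a(B_k\mid\mathcal C).$$
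Each $B_k$ ranks in the top $5t$ of the new family, so a given family arises in at most $(5t)^{4t}$ ways. Summing over $\mathcal C$ and all disjoint tuples yields
$$\sum_{\mathcal C\text{ unpinned}}\pi(\mathcal C)\,a_h(\mathcal C)^{4t}\le2(5t)^{4t}e^{Lt(h+1)}.$$
By Hölder's inequality,
$$\sum_{\mathcal C\text{ unpinned}}\pi(\mathcal C)\,a_h(\mathcal C)\le10t\,e^{L(h+1)/4}\le10t\,e^{Lh/2}.$$

**Step 5: conclusion.** Summing both contributions over $h$ bounds (4) by
$$20t\,e^{-L/2}+\frac{Rte^Lz}\delta\le\frac{20t}{\ln^4n}+n^{-1/2+o(1)}\le\frac1{\ln^3n}.$$
By Markov's inequality, more than $n/\ln^2n$ agents violate (3) with probability at most $1/\ln n$. Together with Step 1, this proves the lemma. ∎

### 5.3 Completing the Partition

**Theorem 12.** *For all sufficiently large $n$, every additive instance with $n$ agents has a partition in which all but $n/\ln n$ agents accept $\Omega(\log n/(\log\log n)^3)$ bundles up to one good. Consequently,*
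$$\Omega\Big(\frac{\log n}{(\log\log n)^3}\Big)\le s_1(n)\le O(\log^2n).$$

*Proof.* Take $M$ and $\mathcal G$ from Lemma 10. Apply Lemma 11 repeatedly to the unpacked goods of $M$ until fewer than $n/2$ remain, and make those into singletons. This takes at most $7\ln\ln n$ rounds. The resulting division $\mathcal F$ of $M$ has at most $14K\ln\ln n+n/2\le0.85n$ bundles.

The size bound $S$ does not increase from one round to the next. An agent's top $tS$ goods in a given round therefore end up in at least $t$ different bundles of $\mathcal F$. Hence $T_i(\mathcal F)\ge f_i$ for the value $f_i$ of every round. An agent who satisfies (3) in all rounds is thus content with $\mathcal F$, and so with $\mathcal F\cup\mathcal G$.

This excludes at most $7n\ln\ln n/\ln^2n\le n/\ln n$ agents. Add empty bundles to reach $n$ in total. The upper bound is Theorem 4. ∎

## 6 Conclusion

We have shown that removing $c$ goods gives each agent $c^2$ options, up to logarithmic factors. The proofs do not provide efficient algorithms, and Theorem 12 is meaningful only for very large $n$.

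The logarithmic factors remain open. For EF1, we expect random instances to be essentially the worst.

**Conjecture 13.** $s_1(n)=(\log n)^{2+o(1)}$.

Theorem 12 gives almost every agent many acceptable bundles, but it does not ensure that these choices fit together into an EF1 assignment. For $N_1(n)$, we prove only the upper bound $(\log n)^{O(n)}$.

**Conjecture 14.** $N_1(n)=(\log n)^{\Theta(n)}$.

Finally, we expect that neither primality nor the logarithm is needed in Theorem 8 when valuations are additive.

**Conjecture 15.** For every $t\le n$, every additive instance has a partition with $t$ assignments that are envy free up to $O(\sqrt t)$ goods, no two of which give any agent the same bundle.

## A Proof of Lemma 10

Recall that $n$ is large, so $2\le t\le\ln n$. We use the sunflower bound of [BCW21], which refines [ALWZ21]. There is a constant $C_0$ such that, for $r\ge2$, any family of at least $(C_0t\ln r)^r$ distinct $r$-element sets contains $t$ sets whose pairwise intersections all coincide. Its application to equal sums follows Erdős and Sárközy [ES92].

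**Claim.** *For an integer $Q\ge2$, put $r=\lceil4n\log_2Q\rceil$ and $D(Q)=2C_0tr\ln r$. Suppose that $j$ goods carry vectors in $[0,1]^n$, where $D(Q)\le j\le Q$. Then there are $t$ disjoint nonempty sets of goods whose sums differ by at most $Q^{-3}$ in every coordinate.*

*Proof.* Cover $[0,Q]^n$ by $Q^{4n}\le2^r$ cubes of side $Q^{-3}$. There are at least $(j/r)^r\ge2^r(C_0t\ln r)^r$ sets of $r$ goods, so at least $(C_0t\ln r)^r$ of them have their sums in one cube. Apply the sunflower bound to these sets and delete the common intersection. ∎

**First reduction: to at most $n^{2n}$ goods.** Skip this step if $m\le n^{2n}$. Otherwise, let the agents pick goods in round-robin order until each has a class of $t(4n)^n$ goods. Let $Z$ be the set of unpicked goods.

We halve all classes once for each agent $i$. Scan the goods in decreasing order of her values until half of some class has been scanned. Keep that half, and call this class her *leading class*. In every other class, keep half of its goods, all of them unscanned.

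In the end, each class has $t(2n)^n$ goods. Let $\tau_i$ be the least value of agent $i$ for a good in her leading class. She values every good in the other classes at no more than $\tau_i$. The same holds for $Z$, since she weakly prefers each of her own picks to every good in $Z$.

Define $w_i(g)=0$ on her leading class, and $w_i(g)=v_i(g)/\tau_i$ on the other classes and on $Z$. If $\tau_i=0$, set $w_i=0$. Each class contains $t$ goods whose vectors $w(g)$ lie in a common cube of side $1/(2n)$. Give one of them to each of $t$ bundles.

While $j\ge n^2$ goods of $Z$ remain, apply the claim with $Q=j$ and add one of the resulting sets to each bundle. This is possible because $D(j)=O(\sqrt j\ln^3j)\le j$ in this range.

In every coordinate, the sums of the bundles now differ by at most $1/2+\sum_{j\ge n^2}j^{-3}\le1$. Each bundle contains exactly one good from the leading class of $i$. Hence any two of the bundles satisfy
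$$u_i(B')\le\tau_iw_i(B')\le\tau_i\big(1+w_i(B)\big)\le v_i(B).$$
Every agent is content with these $t$ bundles, so adding them to a family preserves contentment. At most $nt(4n)^n+n^2\le n^{2n}$ goods are left.

**Second reduction: from at most $Q$ goods to at most $nt+D(Q)$.** Skip this step if there are already that few. Set aside each agent's $t$ most valuable remaining goods, and let $f_i$ be her least value among hers. On the other goods, define $w_i(g)=v_i(g)/f_i$, with $w_i=0$ if $f_i=0$.

Start $t$ new bundles. Apply the claim repeatedly, adding one set to each bundle, until fewer than $D(Q)$ of these other goods remain. Agent $i$'s values for the new bundles differ by at most $f_i/Q$.

A new bundle $B$ with $v_i(B)>f_i$ contains a good worth more than $f_i/Q$ to her. In that case, $u_i(B)$ is at most her value for each of the $t$ new bundles. The new family $\mathcal H$ therefore satisfies
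$$U_i(\mathcal H)\le\max\{T_i(\mathcal H),f_i\}.$$

Suppose that $i$ is content with a division $\mathcal F$ of the leftover goods, which include those set aside. If her $t$ goods lie in different bundles of $\mathcal F$, then $T_i(\mathcal F)\ge f_i$. If two of them share a bundle, then $T_i(\mathcal F)\ge U_i(\mathcal F)\ge f_i$. In both cases, she is content with $\mathcal F\cup\mathcal H$.

**Conclusion.** Apply the first reduction. Then apply the second with $Q=n^{2n}$, which leaves $O(n^2\ln^3n)\le n^3$ goods. Apply it again with $Q=n^3$, which leaves a set $M$ of $O(n\ln^3n)\le n\ln^4n$ goods. At most $3t$ bundles have been formed, and adding them back in reverse order preserves contentment. ∎
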